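# From One Reward to All: The Sample Complexity of Replicable Reward-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins, Liu, Ye and Yoshida (2025) showed that a near-optimal policy of a low-horizon MDP with $S$ states and $A$ actions can be learned replicably from $\tilde O(S^2A)$ episodes, using an exploration phase that ignores the reward. Without replicability, such exploration is reusable. One dataset serves $N$ reward functions at an overhead of $\log N$, and $\tilde O(S^2A)$ episodes serve every reward function.

We show that replicable algorithms cannot reuse data this cheaply. Producing $\varepsilon$-optimal policies for all rewards $\rho$-replicably takes $\tilde\Theta(S^4A^2H^4/(\rho^2\varepsilon^2))$ episodes at horizon $H$. For $N\ge A$ rewards, the cost up to logarithmic and horizon factors is
$$\frac{S^2A}{\rho^2\varepsilon^2}\cdot\min\Big\{N,\ SAL,\ \frac{AL^2}{\varepsilon^2}\Big\},\qquad L=\min\{S,\log 2N\}.$$
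For small constant $\rho$ the formula holds for every $N\geq1$. In particular, no algorithm that explores without seeing the reward improves on $S^2A$. We also show that any exploration algorithm can be made replicable at an overhead of $\tilde O(S^2AH/\rho^2)$, and that this overhead is optimal.

## 1 Introduction

Experience in reinforcement learning (RL) is expensive, so it is often collected once and used for many objectives. A laboratory may report policies for a whole suite of tasks, or release a learned model in which others can plan. To replicate such a study is to obtain all of those policies again from new experience. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] formalize this kind of demand: two runs that share a random seed, but not their data, should usually produce identical outputs.

For a single reward, Hopkins, Liu, Ye and Yoshida [HLYY25] gave a replicable algorithm using $\tilde O(S^2AH^{10}/(\rho^2\varepsilon^2))$ episodes. They proved a lower bound of $\tilde\Omega(S^2H^3/(\rho^2\varepsilon^2))$ episodes. Their algorithm is modeled on reward-free RL [JKSY20, ZMS20], and until its final boosting step it chooses its episodes without consulting the reward. Moreover, $S^2A$ is also the non-replicable cost of solving *all* rewards at once. One might therefore hope to obtain both guarantees for the price of one.

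> *How many reward functions can one replicable exploration serve?*

We answer this question for low-horizon tabular MDPs. A budget of $\tilde O(S^2A)$ episodes serves only polylogarithmically many rewards when $A$ is large or $\varepsilon$ is small. Serving all rewards takes the square of that budget.

### 1.1 Background

An environment has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Each *triple* $x=(h,s,a)$ has an unknown next-state distribution $P_x$. A *reward* is a function $r$ from triples to $[0,1]$. Let $d^\pi(x)$ be the probability that policy $\pi$ visits $x$, and let $V(\pi,r)=\sum_x d^\pi(x)r(x)$. A policy is $\varepsilon$-optimal for $r$ if its value is within $\varepsilon$ of the maximum.

**Definition 1.1 (Replicable Multi-Reward Policy Estimation).** An *$(N,\varepsilon,\rho)$-estimator* with sample complexity $m$ plays at most $m$ episodes, observing only transitions. It then receives rewards $r^1,\dots,r^N$ and outputs policies $\pi^1,\dots,\pi^N$. For every environment and every fixed list of rewards:

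1. With probability at least $0.999$, each $\pi^j$ is $\varepsilon$-optimal for $r^j$.
2. Two runs with the same seed and independent transitions output the same list with probability at least $1-\rho$.

A *reward-free* estimator outputs a map from all rewards to policies, under the same two requirements.

Our algorithms output deterministic Markov policies. Our lower bounds allow randomized and history-dependent ones. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $S,A,H,1/\varepsilon,1/\rho$, but never in $N$. Throughout,
$$L=\min\{S,\log 2N\},\qquad \Phi=\min\{N,\ SAL,\ AL^2/\varepsilon^2\}.$$

### 1.2 Our Results

We give three algorithms, one for each term of $\Phi$.

**Theorem 1.2 (Multi-Reward Upper Bound).** *For all $N\ge1$ and $\varepsilon,\rho\in(0,1)$, there are $(N,\varepsilon,\rho)$-estimators with sample complexities*
$$\tilde O\Big(\frac{S^2AH^4(1+\varepsilon H^2)}{\rho^2\varepsilon^2}\min\{N,SAL\}\Big)\qquad\text{and}\qquad \tilde O\Big(\frac{S^2A^2H^{11}L^2}{\rho^2\varepsilon^4}\Big).$$

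Our main result is that the best of the three is always optimal, up to logarithmic and horizon factors.

**Theorem 1.3 (Multi-Reward Lower Bound).** *Let $S\ge8$, $A\ge2$, $H\ge3\lceil\log_AS\rceil+3$, $\varepsilon\le0.01$ and $\rho\le10^{-4}$. If $N\ge A$, every $(N,\varepsilon,\rho)$-estimator has sample complexity*
$$\tilde\Omega\Big(\frac{S^2AH^4}{\rho^2\varepsilon^2}\,\Phi\Big).$$
*This holds even if the rewards are announced before exploration, and even if each episode is replaced by a call to a generative model. If $N<A$, every $(N,\varepsilon,\rho)$-estimator needs $\Omega(S^2AH^4N/(\rho\varepsilon^2))$ episodes.*

The factor $H^4$ is also tight whenever $\varepsilon\le\min\{S^{-1/2},H^{-2}\}$. The table lists the resulting rates for small constant $\rho$, omitting $1/\varepsilon^2$, horizon factors and logarithms other than $\log N$.

| Number of rewards | Not replicable | Replicable, $\varepsilon=0.01$ | Replicable, $\varepsilon\le S^{-1/2}$ |
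|---|---|---|---|
| $1\le N\le A$ | $SA$ | $S^2AN$ | $S^2AN$ |
| $A\le N\le SA$ | $SA$ | $S^2A^2$ | $S^2AN$ |
| $SA\le N\le 2^S$ | $SA\log N$ | $S^2A^2\log^2N$ | $S^3A^2\log N$ |
| all rewards | $S^2A$ | $S^4A^2$ | $S^4A^2$ |

The authors of [HLYY25] ask whether the factor $A$ in their upper bound is needed. The case $N=1$ shows that it is needed whenever exploration does not depend on the reward. In the last row, our bounds agree in every parameter.

**Corollary 1.4 (Replicable Reward-Free RL).** *Under the conditions of Theorem 1.3, the optimal sample complexity of a reward-free estimator is*
$$\tilde\Theta\Big(\frac{S^4A^2H^4}{\rho^2\varepsilon^2}\Big).$$
*The lower bound loses no logarithmic factor.*

The upper bound here comes from a general transformation. By a *transcript* of an algorithm we mean its coins together with all its trajectories.

**Theorem 1.5 (Replicable Transcripts).** *Let $\mathcal L$ be any algorithm that plays $K$ episodes and observes only transitions. There is a $\rho$-replicable algorithm that plays*
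$$O\Big(K\cdot\frac{S^2AH}{\rho^2}\log\frac{SAHK}{\rho}\Big)$$
*episodes and outputs a transcript whose law is within total variation $\rho/2$ of that of a real run of $\mathcal L$.*

Non-replicable reward-free RL takes $\tilde O(S^2AH^3/\varepsilon^2)$ episodes [MDJ+21]. Corollary 1.4 therefore shows that the overhead in Theorem 1.5 is optimal up to logarithms.

**Remark 1.6.** Like the main algorithm of [HLYY25], ours use correlated sampling over exponentially large sets and are not computationally efficient. Their rewards are random and observed during play. Ours are given functions, as is usual in reward-free RL.

### 1.3 Our Techniques

**Agreeing on the data.** An environment has $S^2AH$ parameters. After watching about that many runs of an exploration algorithm, a Bayesian predictor knows the law of the next run, however adaptive the algorithm is. Two laboratories can then draw the same synthetic run by correlated sampling. This gives Theorem 1.5 and the term $SAL$.

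**Agreeing only on the policies.** For few rewards, agreeing on the data is wasteful. Following [HLYY25], we average over many runs of a non-replicable explorer. Where they round the average to a tiered partition of the states, we keep the *geometric mean* of each visit count. It preserves coverage, is easy to estimate to small relative error, and never promises more samples than were collected.

These means set the noise levels in a randomized backward induction. Only the maximizer and the maximum at each state are passed on, so each reward contributes $SH$ terms to the divergence between two runs, rather than $SAH$. This gives the term $N$. Answering the $N$ Bellman backups at each triple jointly, by multiplicative weights, gives the term $AL^2/\varepsilon^2$.

**Lower bounds.** The lower bounds of [HLYY25] reduce from a problem in which all coordinates are sampled equally often. In our instances the learner chooses where to sample, so we argue directly.

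Fix the seed, and consider the most likely output as a function of the environment's parameter $\theta$. Integration by parts expresses the correlation of this output with $\theta$ through derivatives of output probabilities. Replicability confines these derivatives to a set of measure $O(\rho)$. On that set only one directional derivative matters, and Fisher information bounds it under any sampling rule. We then construct explicit lists of rewards whose near-optimal policies must reveal a vector that is highly correlated with $\theta$.

### 1.4 Further Related Work

**Replicability in RL.** The subject was introduced in [EHKS23, KVYZ23], and [HLYY25] is the closest earlier work. To our knowledge, no earlier lower bound for replicable RL grows with the number of rewards.

Banihashem et al. [BBE+26] prove that $N$ replicable *batch* algorithms compose at nearly linear cost, and that linear cost is necessary in general. A linear upper bound in $N$ is thus to be expected. We obtain one directly in the episodic model with the optimal horizon factor, and we determine where linear growth stops.

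**Reward-free RL.** Without replicability, the optimal cost for all rewards is $\tilde\Theta(S^2AH^3/\varepsilon^2)$ [JKSY20, MDJ+21, RC26]. For $N$ rewards the leading term is $SAH^3L/\varepsilon^2$; see [ZMS20, LYCF24, RC26] and, for rewards known in advance, [CZ26]. Our hard environments use the tree and terminal distributions of [JKSY20] and the waiting state of [DMKV21].

**Borrowed tools.** Theorem 1.5 uses the classical link between redundancy and prediction risk [YB99]. Our explorer modifies the Q-learning algorithm of [JABJ18], and its analysis uses the monotonicity argument of [HLYY25]. Noisy backward induction appears in [Rus19], count-based shrinkage of backups in [CZ26], and the multiplicative weights mechanism in [HLM12].

Our integration by parts is a form of the fingerprinting lemma [DSS+15]. Fingerprinting was applied to replicability in [BGH+23], and the view of non-replicability as boundary measure comes from [ILPS22, HIK+24]. Hadamard-based query families related to ours appear in the privacy lower bounds of [LT25].

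### 1.5 Open Questions

Our bounds leave two gaps. The exponent of $H$ is undetermined when $\varepsilon>H^{-2}$ and $\log N\ll S$, or when $\Phi=AL^2/\varepsilon^2$. For $N<A$, the dependence on $\rho$ lies between $1/\rho$ and $1/\rho^2$. We also do not know whether polynomial-time algorithms attain these rates.

## 2 Preliminaries

Write $n=SAH$ for the number of triples. For a function $V$ on states, $P_xV$ and $\mathrm{sd}_x(V)$ denote its mean and standard deviation under $P_x$. We view the $i$-th visit to $x$ as reading the $i$-th entry of a *tape* of independent draws from $P_x$. In the upper bounds we assume without loss of generality that $S,A\ge2$ and $\rho\le10^{-4}$.

**Lemma 2.1 (Correlated Sampling [RY20, Lemma 7.5]).** *For each finite set there is a procedure $\mathrm{CS}(\mu;\xi)$, with random seed $\xi$, whose output has law $\mu$ and which satisfies $\Pr_\xi[\mathrm{CS}(\mu;\xi)\ne\mathrm{CS}(\mu';\xi)]\le2d_{TV}(\mu,\mu')$.*

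We always use it through the following immediate consequence.

**Corollary 2.2 (Reference Distributions).** *Suppose a run computes a distribution $\mu$ from its data. Suppose $\mathbb E\,d_{TV}(\mu,\mu^*)\le\rho/4$ for some $\mu^*$ that does not depend on the data. With a fresh shared seed, $\mathrm{CS}(\mu;\xi)$ equals $\mathrm{CS}(\mu^*;\xi)$ except with probability $\rho/2$. In particular, it is $\rho$-replicable.*

Let $\mathrm{hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We need a chain rule of the kind used in [FKQR21].

**Lemma 2.3 (Hellinger Chain Rule).** *Let $p,q$ be laws of a sequence $(Y_1,\dots,Y_t)$, with positive conditional densities $p_i,q_i$ for $Y_i$ given the past. Put $\Delta=\mathbb E_p\sum_i\mathrm{hel}^2(p_i,q_i)$. Then $d_{TV}(p,q)\le11\sqrt\Delta$.*

*Proof.* Let $\zeta_i=\sqrt{q_i(Y_i)/p_i(Y_i)}-1$ and $\Pi=\prod_i(1+\zeta_i)$. Under $p$ and given the past, $\zeta_i$ has mean $-\mathrm{hel}^2(p_i,q_i)/2$ and second moment $\mathrm{hel}^2(p_i,q_i)$. Hence $\mathbb E|\sum\zeta_i|\le\sqrt\Delta+\Delta/2$.

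We have $(1-\Pi)_+\le|\sum\zeta_i|+4\sum\zeta_i^2$. This is trivial if some $\zeta_i<-1/2$. Otherwise it follows from $1-\Pi\le-\log\Pi$ and $\log(1+\zeta)\ge\zeta-\zeta^2$. Thus $d_{TV}=\mathbb E(1-\Pi^2)_+\le2\sqrt\Delta+9\Delta$, which suffices because we may assume $\Delta\le1$. ∎

**Lemma 2.4 (Replicable Mean Estimation [KVYZ23, HIK+24]).** *The mean of a distribution on $[0,1]^n$ can be estimated $\rho$-replicably, to $\ell_\infty$ error $\gamma$ and with failure probability $\rho$, from $n\rho^{-2}\gamma^{-2}\,\mathrm{polylog}(n/(\rho\gamma))$ samples.*

## 3 Replicable Transcripts

*Proof of Theorem 1.5.* Draw the coins of $\mathcal L$ from the shared seed and condition on them, so that $\mathcal L$ is deterministic. Let $\mu_P$ be the law of its transcript in environment $P$. Let $\nu$ be the prior under which the rows $P_x$ are independent and uniform on the simplex. Given $j$ independent transcripts, let $\mu_j$ be the posterior predictive law of the next one under $\nu$.

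The algorithm draws $J$ uniformly from $\{0,\dots,R-1\}$ using the seed, runs $\mathcal L$ a total of $J$ times, and outputs $\mathrm{CS}(\mu_J;\xi)$.

By the chain rule for KL divergence,
$$\sum_{j<R}\mathbb E\,\mathrm{KL}(\mu_P\,\|\,\mu_j)=\mathrm{KL}\Big(\mu_P^{\otimes R}\,\Big\|\int\mu_{P'}^{\otimes R}\,d\nu(P')\Big).$$
Consider $R$ transcripts consistent with $\mathcal L$, in which $x$ is visited $c_x\le RK$ times and is followed $c_{x,s'}$ times by $s'$. Their probability under $P$ is $\prod_{x,s'}P_x(s')^{c_{x,s'}}$. By the Dirichlet integral, their probability under the mixture is
$$\prod_x\binom{c_x+S-1}{S-1}^{-1}\frac{\prod_{s'}c_{x,s'}!}{c_x!}.$$
Multinomial probabilities are at most one, so the likelihood ratio is at most $\prod_x\binom{c_x+S-1}{S-1}\le(RK+1)^{Sn}$. Pinsker's and Jensen's inequalities give
$$\mathbb E\,d_{TV}(\mu_P,\mu_J)\le\sqrt{\frac{Sn\log(RK+1)}{2R}}.$$
This is at most $\rho/4$ for some $R=O(Sn\rho^{-2}\log(nK/\rho))$. Apply Corollary 2.2. ∎

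**Proposition 3.1 (All Rewards).** *There is a reward-free estimator using $\tilde O(S^4A^2H^4/(\rho^2\varepsilon^2))$ episodes.*

*Proof.* By [MDJ+21, Theorem 1], for $\varepsilon\le1$ the algorithm RF-Express does the following with probability $1-\rho/2$. It stops within $K=\tilde O(S^2AH^3/\varepsilon^2)$ episodes, and for every reward the optimal policy of its empirical model is $\varepsilon$-optimal. Truncate or pad it to $K$ episodes and apply Theorem 1.5. Plan in the empirical model of the resulting transcript, with a fixed tie-breaking rule. ∎

## 4 Exploration with Stable Weights

### 4.1 A Non-replicable Explorer

Fix a number of episodes $K\ge2$ and put $\Lambda=4H^3\log(nK^2)$. We use the nonnegative weights $\omega_t^i$, $1\le i\le t$, of [JABJ18, Lemma 4.1]. They satisfy
$$\sum_{i\le t}\omega_t^i=1,\qquad\omega_t^i\le\frac{2H}t,\qquad\sum_{t\ge i}\omega_t^i=1+\frac1H.$$

> **Algorithm Explore.** Suppose that before episode $k$ the triple $x=(h,s,a)$ was visited in episodes $k_1<\dots<k_t$, with next states $s_1',\dots,s_t'$. Set $U^k(x)=1$ if $t=0$, and otherwise
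> $$U^k(x)=\frac2t+\Big(1+\frac1H\Big)\sum_{i\le t}\omega_t^i\,U_{h+1}^{k_i}(s_i').$$
> Here $U_h^k(s)=\max_aU^k(h,s,a)$ and $U^k_{H+1}=0$. In episode $k$, act greedily with respect to $U^k$.

**Lemma 4.1 (Coverage).** *Let $c(x)$ be the number of visits to $x$ in one run of Explore. There is $\kappa=O(n\log K/K)$ such that every policy $\pi$ satisfies*
$$\sum_xd^\pi(x)\,\mathbb E\frac1{c(x)+\Lambda}\le\kappa.$$

*Proof.* Let $c_k(x)$ count the visits before episode $k$. Let $W_h^k$ be the optimal value function for the reward $1/(c_k(x)+\Lambda)$. It is determined before episode $k$, is nonincreasing in $k$, and is at most $H/\Lambda\le1$.

For adapted $Z_i\in[0,M]$ with conditional means $\bar Z_i$, the process $\exp\sum_i((1-e^{-\lambda})\bar Z_i-\lambda Z_i)/M$ is a supermartingale. Take $\lambda=1/H$ and use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. With probability $1-\delta$,
$$\sum\bar Z_i\le(1+1/H)\sum Z_i+2HM\log(1/\delta).$$
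Apply this for each $x$ and $t\le K$ to $Z_i=\omega_t^iW_{h+1}^{k_i}(s_i')$, taken to be zero if there is no $i$-th visit. Here $M=2H^2/(\Lambda t)$ and $\delta=1/(nK^2)$. Except with probability $1/K$, whenever $c_k(x)=t\ge1$,
$$P_xW_{h+1}^k\le\sum_i\omega_t^iP_xW_{h+1}^{k_i}\le\Big(1+\frac1H\Big)\sum_i\omega_t^iW_{h+1}^{k_i}(s_i')+\frac1t.$$
On this event, backward induction on $h$ gives $U_h^k\ge W_h^k$ for all $h$ and $k$.

Let $s_h^k$ be the state at step $h$ of episode $k$, and put $u_h=\sum_{k\le K}U_h^k(s_h^k)$. The actions are greedy, so the third property of the weights gives
$$u_h\le SA(3+2\log K)+(1+1/H)^2u_{h+1}.$$
Hence $u_1\le e^2n(3+2\log K)$. On the good event, $KW_1^{K+1}(s_1)\le\sum_{k\le K}W_1^k(s_1)\le u_1$. Off that event, $W_1^{K+1}(s_1)\le1$. Take expectations. ∎

### 4.2 Geometric Means of Visit Counts

Define the *weight* $w_x=\exp\mathbb E\log(c(x)+\Lambda)\ge\Lambda$. It depends on the environment but not on any data. Jensen's inequality and Lemma 4.1 give
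$$\max_\pi\sum_x\frac{d^\pi(x)}{w_x}\le\kappa,\qquad\sum_xw_x\le KH+n\Lambda.\tag{1}$$

Now run Explore $R$ times independently. Let $\hat w_x$ be the geometric mean of the $R$ values of $c(x)+\Lambda$, and let $m_x$ be the total number of visits to $x$. By the AM–GM inequality,
$$m_x\ge R(\hat w_x-\Lambda).\tag{2}$$
By Hoeffding's inequality, with probability $1-\delta$, every $x$ satisfies
$$|\log\hat w_x-\log w_x|\le\log(K+1)\sqrt{\log(2n/\delta)/R}.\tag{3}$$

## 5 Replicable Planning for Many Rewards

All our planners perform *backward induction with errors* $(e_x)$. This means that $V_{H+1}=0$ and that, for $h=H,\dots,1$, the action $\pi_h(s)$ maximizes
$$r(x)+P_xV_{h+1}+e_x,\qquad x=(h,s,a),$$
while $V_h(s)$ is this maximum clipped to $[0,H-h+1]$.

**Lemma 5.1 (Error Propagation).** *Let $\mathrm{err}=\max_{\pi'}\sum_xd^{\pi'}(x)|e_x|$. Then $|V_1(s_1)-V(\pi,r)|\le\mathrm{err}$, and $\pi$ is $(2\,\mathrm{err})$-optimal. Suppose moreover that for some $g\ge1$ and all $x$,*
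$$|e_x|\le g\Big(\frac{\mathrm{sd}_x(V_{h+1})}{\sqrt{w_x}}+\frac{H\Lambda}{w_x}\Big).$$
*Then $\mathrm{err}\le3gH\sqrt\kappa+4g^2H\Lambda\kappa$.*

*Proof.* The number $r(x)+P_xV_{h+1}$ lies in the clipping interval. So $V_h(s)\ge r(x)+P_xV_{h+1}-|e_x|$ for every action, and $V_h(s)\le r(x)+P_xV_{h+1}+|e_x|$ for $a=\pi_h(s)$. Summing along trajectories gives the first two claims.

Along a trajectory of any policy $\pi'$, put $D_h=V_h(s_h)-P_{x_h}V_{h+1}$. Then $D_h\ge-|e_{x_h}|$ and $\mathbb E\sum_hD_h=V_1(s_1)\le H$. Therefore
$$\sum_xd^{\pi'}(x)\,\mathrm{sd}_x(V_{h+1})^2\le\mathbb E\sum_h\big(V_h(s_h)^2-(P_{x_h}V_{h+1})^2\big)\le2H\,\mathbb E\sum_h(D_h)_+\le2H(H+\mathrm{err}).$$
By Cauchy–Schwarz and (1), $\mathrm{err}\le g\sqrt{2H(H+\mathrm{err})\kappa}+gH\Lambda\kappa$. Conclude using $g\sqrt{2H\kappa\,\mathrm{err}}\le\mathrm{err}/2+g^2H\kappa$. ∎

### 5.1 Noisy Backward Induction

A standard Gumbel variable $G$ has $\Pr[G\le z]=\exp(-e^{-z})$. The next lemma shows that perturbing all $A$ actions at a state costs little more than perturbing one.

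**Lemma 5.2 (Stability of the Maximum).** *Let $p$ be the joint law of the maximizer and the maximum of $q_a+\sigma_aG_a$, $a\in[A]$, where $\sigma_a>0$ and the $G_a$ are independent standard Gumbels. Define $p'$ likewise from $(q_a',\sigma_a')$. If $|q_a'-q_a|,|\sigma_a'-\sigma_a|\le\gamma\sigma_a$ for all $a$, with $\gamma\le1/2$, then $\mathrm{hel}(p,p')=O(\gamma\log2A)$.*

*Proof.* Interpolate the parameters linearly over $t\in[0,1]$. With $z_b=(v-q_b)/\sigma_b$, the density of maximizer $a$ and maximum $v$ is
$$p_t(a,v)=\sigma_a^{-1}e^{-z_a}e^{-Y},\qquad Y=\sum_be^{-z_b}.$$
Along the path, $|\dot\sigma_b|/\sigma_b\le2\gamma$ and $|\dot z_b|\le2\gamma(1+|z_b|)$. The entropy of the distribution $(e^{-z_b}/Y)_b$ is at most $\log A$, so $\sum_be^{-z_b}|z_b|\le Y(\log A+|\log Y|)$. Hence
$$|\partial_t\log p_t|\le2\gamma\big(2+|z_a|+Y(1+\log A+|\log Y|)\big).$$
Under $p_t$ we have $|z_a|\le\max_b|G_b|$. Also $Y$ is a standard exponential, because $e^{-Y}$ is the distribution function of the maximum evaluated at the maximum. So the right side has $L^2(p_t)$ norm $O(\gamma\log2A)$. Finally,
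$$\mathrm{hel}(p,p')\le\int_0^1\|\partial_t\sqrt{p_t}\|_2\,dt=\frac12\int_0^1\|\partial_t\log p_t\|_{L^2(p_t)}\,dt.\qquad∎$$

> **Algorithm NoisyPlan$(P,w,r)$.** Put $\lambda_x=1-\Lambda/w_x$ and $V_{H+1}=0$. For $h=H,\dots,1$ and each $x=(h,s,a)$, draw a fresh Gumbel $G_x$ and set
> $$q_x=r(x)+\lambda_xP_xV_{h+1},\qquad\sigma_x=\lambda_x\frac{\mathrm{sd}_x(V_{h+1})}{\sqrt{w_x}}+(1-\lambda_x)H.$$
> Let $\pi_h(s)$ maximize $q_x+\sigma_xG_x$ over $a$. Let $V_h(s)$ be the maximum, clipped to $[0,H-h+1]$.

The *reference planner* uses the true $(P,w)$. The *empirical planner* uses $(\hat P,\hat w)$, where $\hat P_x$ is the empirical distribution of the $m_x$ samples from $R$ runs of Explore. If $m_x=0$ then $\hat\lambda_x=0$, so $\hat P_x$ is not needed. The *record* of a planner lists the maximizer and the maximum at every $(h,s)$.

**Lemma 5.3 (Stability of Planning).** *Run each planner on $N$ fixed rewards with independent noise. Let $\mu^*$ be the joint law of the reference records, and $\mu$ that of the empirical records given the data. With $\ell=\log(nKR)$,*
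$$\mathbb E\,d_{TV}(\mu^*,\mu)=O\big(\sqrt{NSH\ell^5/R}\big).$$

*Proof.* Put $\eta=\sqrt{\ell^3/R}$. We may assume that $\eta$ is below a small constant. Fix a function $V\in[0,H]^S$ in the role of $V_{h+1}$. We claim that with probability $1-1/R$, every $x$ satisfies
$$|\hat q_x-q_x|,\ |\hat\sigma_x-\sigma_x|=O(\eta)\,\sigma_x.\tag{4}$$

Note that $\sigma_x\ge\max\{\mathrm{sd}_x(V)/\sqrt{w_x},\,H\Lambda/w_x\}$. By (3), $\hat w_x=(1\pm O(\eta))w_x$, so $|\hat\lambda_x-\lambda_x|=O(\eta)\Lambda/w_x$. Replacing $w$ by $\hat w$ therefore changes $q_x$ and $\sigma_x$ by $O(\eta)\sigma_x$.

Next replace $P$ by $\hat P$, which matters only when $m_x\ge1$. Apply Bernstein's inequality and the concentration of the sample standard deviation [MP09, Theorem 10] to every tape prefix of length at most $RK$. A union bound gives
$$|(\hat P_x-P_x)V|=O\Big(\mathrm{sd}_x(V)\sqrt{\frac\ell{m_x}}+\frac{H\ell}{m_x}\Big),\qquad|\widehat{\mathrm{sd}}_x(V)-\mathrm{sd}_x(V)|=O\Big(H\sqrt{\frac\ell{m_x}}\Big).$$
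By (2), $\hat\lambda_x^2/m_x\le\hat\lambda_x/m_x\le1/(R\hat w_x)$. So $q_x$ changes by $O(\mathrm{sd}_x(V)\sqrt{\ell/(Rw_x)}+H\ell/(Rw_x))$, and $\sigma_x$ changes by $O(H\sqrt{\ell/R}/w_x)$. This proves (4).

Order the $NSH$ record entries by reward, then by decreasing $h$, then by state. For either planner, the conditional law of an entry depends on the past only through $V_{h+1}$. Apply Lemma 2.3 with $p=\mu^*$. Under $\mu^*$ the past is independent of the data, so (4) applies. By Lemma 5.2, each entry contributes at most $O(\eta^2\log^22A)+2/R=O(\ell^5/R)$ to $\mathbb E\Delta$. Jensen's inequality finishes the proof. ∎

**Proposition 5.4 (Linear Cost).** *For $N\le S^2A$, there is an $(N,\varepsilon,\rho)$-estimator using $\tilde O(NS^2AH^4(1+\varepsilon H^2)/(\rho^2\varepsilon^2))$ episodes.*

*Proof.* The reference planner has errors $e_x=\sigma_xG_x-(1-\lambda_x)P_xV_{h+1}$, and $\Pr[|G_x|>t]\le2e^{-t}$. So except with probability $\rho/2$, Lemma 5.1 applies to all $N$ rewards with $g=1+\log(4nN/\rho)$. We get $\mathrm{err}\le\varepsilon/4$ for some
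$$K=\tilde O\big(SAH^3(1+\varepsilon H^2)/\varepsilon^2\big).\tag{5}$$
Choose $R=\tilde O(NSH/\rho^2)$ so that the bound in Lemma 5.3 is at most $\rho/4$. Apply Corollary 2.2 to the law of the empirical planner's list of policies. The total number of episodes is $RK$. ∎

### 5.2 Planning from a Shared Dataset

**Proposition 5.5 (Logarithmic Cost).** *For $\log2N\le S$, there is an $(N,\varepsilon,\rho)$-estimator using $\tilde O(S^3A^2H^4L(1+\varepsilon H^2)/(\rho^2\varepsilon^2))$ episodes.*

*Proof.* Take $K$ as in (5), and call $\tilde O(1)$ runs of Explore a *batch*. By Lemmas 5.1 and 5.3 with $N=1$, for any fixed reward the empirical planner on one batch returns an $\varepsilon/2$-optimal policy with probability $0.9$.

The proofs of both lemmas are unchanged if the only action allowed at each $(h,s)$ is that of a fixed deterministic policy. In that case $V_1(s_1)$ estimates the policy's value within $\varepsilon/4$, with probability $0.9$.

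Collect $2t$ batches, where $t=O(\log(N/\rho))$. Given a reward, obtain $t$ candidate policies from the first $t$ batches. Evaluate each candidate on each remaining batch, and return the one with the largest median estimate. It is $\varepsilon$-optimal except with probability $0.1^t+te^{-\Omega(t)}\le\rho/(2N)$.

The data collection takes $\tilde O(KL)$ episodes and does not depend on the rewards. Apply Theorem 1.5 to it, and draw all Gumbel variables from the shared seed. ∎

### 5.3 Joint Backups at Low Accuracy

**Proposition 5.6 (Low Accuracy).** *For $\log2N\le S$, there is an $(N,\varepsilon,\rho)$-estimator using $\tilde O(S^2A^2H^{11}L^2/(\rho^2\varepsilon^4))$ episodes.*

*Proof.* We obtain failure and disagreement probabilities $O(\rho)$, which suffices after rescaling $\rho$. Take $K=\tilde\Theta(SAH^5/\varepsilon^2)$.

**Sample collection.** Apply Lemma 2.4 to the normalized logarithms of $c(x)+\Lambda$. Using $\tilde O(n/\rho^2)$ runs of Explore, this replicably gives numbers $\bar w_x\in[w_x/2,2w_x]$. Condition on both runs obtaining the same such numbers. Call $x$ *known* if $\bar w_x\ge8\Lambda$.

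Make $R$ fresh runs, with $R$ chosen below. By (2) and (3), with probability $1-\rho$ every known $x$ receives at least $R\bar w_x/8$ samples. If not, output anything. Let $\hat P_x$ be the empirical distribution of the first $\lceil R\bar w_x/8\rceil$ entries of the fresh tape of $x$.

**The reference planner.** Perform backward induction for all $N$ rewards together, replacing each $P_x$ by a distribution $\bar p_x$. For unknown $x$, let $\bar p_x$ be uniform. For known $x$, let $T_x=\lceil\bar w_x\rceil$, and let $\mathcal F$ be the list of the $2N$ functions $\pm V_{h+1}^j/H$. Put
$$\iota=\log\Big(2N\Big(1+\sum_{x\text{ known}}T_x\Big)\Big/\rho\Big),\qquad\beta_x=\iota\sqrt{\bar w_x}.$$
Starting from the uniform distribution $p_1$ on states, repeat for $t=1,\dots,T_x$:

1. Draw $f_t\in\mathcal F$ with probability proportional to $\exp(\beta_x\langle P_x-p_t,f\rangle)$.
2. Set $p_{t+1}\propto p_t\exp(f_t/\sqrt{T_x})$.

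Let $\bar p_x$ be the average of $p_1,\dots,p_{T_x}$. The empirical planner is the same, with $\hat P_x$ in step 1.

**Accuracy.** Except with probability $\rho$, every $f_t$ of the reference planner maximizes $\langle P_x-p_t,f\rangle$ up to $\iota/\beta_x$. The standard regret bound for multiplicative weights gives $\sum_t\langle P_x-p_t,f_t\rangle\le(1+\log S)\sqrt{T_x}$. By convexity,
$$\max_{f\in\mathcal F}\langle P_x-\bar p_x,f\rangle\le(2+\log S)/\sqrt{\bar w_x}.$$
Unknown triples have $w_x\le16\Lambda$. So for every reward and triple, $|e_x|\le O(H\log S)/\sqrt{w_x}+16H\Lambda/w_x$. By (1) and Cauchy–Schwarz, $\mathrm{err}\le O(H\log S)\sqrt{H\kappa}+16H\Lambda\kappa\le\varepsilon/2$. Lemma 5.1 shows that all $N$ policies are $\varepsilon$-optimal.

**Replicability.** The earlier draws determine $\mathcal F$ and $p_t$, and under the reference planner they are independent of the data. Given them, let $\nu$ and $\hat\nu$ be the two planners' laws for the next draw, and put $\delta_f=\langle\hat P_x-P_x,f\rangle$. Then
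$$\mathrm{KL}(\nu\|\hat\nu)=\log\mathbb E_{f\sim\nu}e^{\beta_x\delta_f}-\beta_x\mathbb E_{f\sim\nu}\delta_f.$$
By Jensen's inequality and Hoeffding's lemma, its expectation over the data is at most $\beta_x^2/(R\bar w_x)=\iota^2/R$.

By (1), there are $\tilde O(KH)$ draws in total. The KL chain rule and Pinsker's inequality show that Corollary 2.2 applies with $R=\tilde O(KHL^2/\rho^2)$. The total number of episodes is $\tilde O(K^2HL^2/\rho^2)$. ∎

## 6 Proof of Theorem 1.2: Combining the Algorithms

If $\log2N>S$, then $L=S$ and Proposition 3.1 gives the terms involving $L$. Otherwise Propositions 5.5 and 5.6 give them. The term $N$ matters only when $N\le SAL\le S^2A$, and then Proposition 5.4 applies. ∎

## 7 Lower Bounds for Replicable Multi-Reward Learning

Assume the conditions of Theorem 1.3. Fix a power of two $b$ and an integer $M\ge1$ such that
$$k:=bM\le S/8,\qquad b\le10^{-4}\varepsilon^{-2}.\tag{6}$$
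Put
$$S'=\lfloor S/8\rfloor,\qquad T=\lfloor H/3\rfloor,\qquad\alpha=100\,\varepsilon\sqrt b/T.$$
Then $T\alpha\le1$, and $\alpha\le1/2$ because $T\ge2$.

### 7.1 Lottery Environments

There are $S'$ decision states. Each episode reaches exactly one *site*, meaning a decision state at one of $T$ consecutive steps. We use two ways of getting there.

- **Random entry.** At step $h\le T$, an agent still at $s_1$ moves to a uniformly random decision state with probability $1/(T-h+1)$, and otherwise stays. Its site is uniform whatever it does.
- **Chosen entry.** At $s_1$, action $0$ waits and any other action leaves. Leaving is forced at step $T$. The agent then descends a deterministic tree of arity at most $A$, whose $S'$ leaves are the decision states and have depth $\lceil\log_AS'\rceil\le T-1$. It can reach any site it chooses. Such a tree needs at most $3S'$ states.

In both cases the site is reached by step $H-T$. At a site, action $0$ leads to an absorbing state $\circ$. Every other action is a *lottery*. Lottery $x$ leads to the absorbing state $(z,\pm)$, for $z\in[k]$, with probability
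$$\frac{1\pm\theta_{x,z}}{2k}.$$
This uses at most $2+3S'+2k\le S$ states. The set $\mathcal Y$ of lotteries has size $S'T(A-1)=\Theta(SAH)$.

Only $\theta$ is unknown, and we draw its coordinates independently and uniformly from $[-\alpha,\alpha]$. An episode, or a call to a generative model, yields at most one lottery draw.

**Rewards.** A reward is specified by a set $\mathcal Z$ of sites, an action $a\ne0$, a vector $u\in\{\pm1\}^k$ and a threshold $\tau\in[0,1]$. It pays $1$ for playing $0$ or $a$ at a site in $\mathcal Z$. In each of the last $T$ steps it pays $(1\pm u_z)/2$ at $(z,\pm)$ and $(1+\tau)/2$ at $\circ$. It pays nothing else.

Playing $0$ at a site in $\mathcal Z$ has value $V_0=1+\frac T2(1+\tau)$. Any choice that misses the unit payment has value at most $V_0$, since $T\alpha\le1$. Hence every policy satisfies
$$V(\pi,r)\le V_0+\frac T2\sum_{x\in\mathcal Z\times\{a\}}d^\pi(x)\Big(\frac{\langle\theta_x,u\rangle}k-\tau\Big),\tag{7}$$
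with equality if it always collects the unit payment. For a lottery $x$, the probability $d^\pi(x)$ does not depend on $\theta$, so it can be computed from $\pi$.

### 7.2 Replicability Limits Correlation

**Lemma 7.1 (Correlation Bound).** *Fix $\mathcal Y_0\subseteq\mathcal Y$. Suppose a $\rho$-replicable algorithm plays at most $m$ episodes, or makes at most $m$ generative calls, and outputs vectors $v_x\in\mathbb R^k$, $x\in\mathcal Y_0$, with $\|v_x\|_2\le\sqrt k$. Suppose that*
$$\mathbb E\sum_{x\in\mathcal Y_0}\langle v_x,\theta_x\rangle\ge\frac{\alpha k|\mathcal Y_0|}{200}.$$
*Let $\bar m$ be its expected number of draws from $\mathcal Y_0$. Then*
$$m=\Omega\Big(\frac{k^2|\mathcal Y_0|^2}{\rho^2\alpha^2}\Big)\qquad\text{and}\qquad\bar m=\Omega\Big(\frac{k^2|\mathcal Y_0|^2}{\rho\,\alpha^2}\Big).$$

*Proof.* Extend $v$ by zero outside $\mathcal Y_0$. For a fixed seed $\xi$ there are finitely many possible outputs, and the probability $f_v(\theta)$ of output $v$ is a polynomial in $\theta$. Choose a $C^1$ function $\phi$ that is $0$ on $[0,1/2]$, is $1$ on $[3/4,1]$, and has $0\le\phi'\le5$. Define
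$$F(\theta)=\sum_v\phi(f_v(\theta))\,v.$$
At most one term of this sum is nonzero.

**$F$ usually equals the output.** Given $(\theta,\xi)$, two runs disagree with probability $1-\sum_vf_v^2\ge1-\max_vf_v$. So $\mathbb E[1-\max_vf_v]\le\rho$, and the event $\mathcal B=\{\max_vf_v<3/4\}$ has probability at most $4\rho$. Outside $\mathcal B$, the vector $F$ is the most likely output. The actual output therefore differs from $F$ with probability at most $5\rho$.

Both $|\langle v,\theta\rangle|$ and $|\langle F,\theta\rangle|$ are at most $\alpha k|\mathcal Y_0|$. Thus
$$\mathbb E\langle F,\theta\rangle\ge(0.005-10\rho)\,\alpha k|\mathcal Y_0|\ge0.004\,\alpha k|\mathcal Y_0|.\tag{8}$$

**Integration by parts.** For $t$ uniform on $[-\alpha,\alpha]$ and $\psi\in C^1$, we have $\mathbb E[t\psi(t)]=\mathbb E[\frac12(\alpha^2-t^2)\psi'(t)]$. Applying this in each coordinate gives
$$\mathbb E\langle F,\theta\rangle=\mathbb E\sum_v\phi'(f_v)\,\langle\nabla f_v,\tilde v\rangle,\qquad\tilde v_{x,z}=\tfrac12(\alpha^2-\theta_{x,z}^2)\,v_{x,z}.\tag{9}$$
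The sum vanishes outside $\mathcal B$, and on $\mathcal B$ it has at most one nonzero term.

**The directional derivative.** Fix $\theta$, $\xi$ and $v$. Differentiating the likelihood of the transcript gives
$$\langle\nabla f_v,\tilde v\rangle=\mathbb E_\theta[\mathbf 1\{\text{output}=v\}\,Z],$$
where $Z$ is the sum over lottery draws of $\pm\tilde v_{x,z}/(1\pm\theta_{x,z})$. Here $x$ is the lottery drawn and $(z,\pm)$ is its outcome.

Given the past and the choice of $x$, each summand has mean zero and variance
$$\frac1k\sum_z\frac{\tilde v_{x,z}^2}{1-\theta_{x,z}^2}\le\frac{\alpha^4}3\,\mathbf 1\{x\in\mathcal Y_0\}.$$
Let $m_0(\theta,\xi)$ be the conditional expected number of draws from $\mathcal Y_0$. Then $\mathbb E_\theta Z^2\le\alpha^4m_0/3$, and so $|\langle\nabla f_v,\tilde v\rangle|\le\alpha^2\sqrt{m_0/3}$.

Combining this with (8) and (9),
$$0.004\,\alpha k|\mathcal Y_0|\le3\alpha^2\,\mathbb E[\mathbf 1_{\mathcal B}\sqrt{m_0}].$$
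The last expectation is at most $4\rho\sqrt m$. By Cauchy–Schwarz it is also at most $2\sqrt{\rho\bar m}$. These give the two claims. ∎

### 7.3 Recovering the Environment from Policies

Let $\chi_1,\dots,\chi_b\in\{\pm1\}^b$ be the rows of a Hadamard matrix. Split $\theta_x$ into $M$ blocks $\theta_x^{(1)},\dots,\theta_x^{(M)}\in\mathbb R^b$, and put
$$g_{x,i,l}=\langle\theta_x^{(l)},\chi_i\rangle/\sqrt b.$$
These are the coordinates of $\theta_x$ in an orthonormal basis. Each is symmetric, with $\mathbb Eg^2=\alpha^2/3$ and $\mathbb Eg^4\le3(\mathbb Eg^2)^2$. Hölder's inequality gives
$$\mathbb E|g|\ge(\mathbb Eg^2)^{3/2}/(\mathbb Eg^4)^{1/2}\ge\alpha/3.\tag{10}$$

We give two lists of rewards, and pad either one to length $N$ by repetition. In the first list, each reward asks one question at every site.

**Proposition 7.2 (Few Rewards).** *Let $M=1$ and let $b$ satisfy (6). If $N\ge(A-1)b$, every $(N,\varepsilon,\rho)$-estimator has*
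$$m=\Omega\big(S^2A^2H^4b/(\rho^2\varepsilon^2)\big).$$
*If $N<A$, it has $m=\Omega(S^2AH^4N/(\rho\varepsilon^2))$.*

*Proof.* Use random entry, and drop the index $l$. Fix a set $\mathcal A_0$ of nonzero actions, and let $\mathcal Y_0$ be the lotteries that use them. For each $a\in\mathcal A_0$ and $i\in[b]$, include the reward with all sites, action $a$, $u=\chi_i$ and $\tau=0$.

Let $\pi$ be the policy returned for $(a,i)$. For a lottery $x$ with action $a$, put $y_{x,i}=S'T\,d^\pi(x)\in[0,1]$. Define
$$v_x=\sum_iy_{x,i}\chi_i/\sqrt b.$$
Then $\|v_x\|_2\le\sqrt b$ and $\langle v_x,\theta_x\rangle=\sum_iy_{x,i}g_{x,i}$. Since $v$ is a function of the policies, it is $\rho$-replicable.

Compare $\pi$ with the policy that plays $a$ where $g_{x,i}>0$ and plays $0$ elsewhere. If $\pi$ is $\varepsilon$-optimal, then by (7) the average over sites of $(g_{x,i})_+-y_{x,i}g_{x,i}$ is at most $2\varepsilon\sqrt b/T=\alpha/50$. Even when the estimator fails, the sum of these differences over all $x\in\mathcal Y_0$ and $i$ is at most $\sum|g_{x,i}|\le\alpha b|\mathcal Y_0|$. By (10),
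$$\mathbb E\langle v,\theta\rangle\ge\Big(\frac16-\frac1{50}-0.001\Big)\alpha b|\mathcal Y_0|.$$
So Lemma 7.1 applies. Taking $\mathcal A_0$ to be all nonzero actions gives the first claim.

For the second claim, take $b=1$. Exploration does not depend on the rewards, so we may choose $\mathcal A_0$ to be the $N$ nonzero actions with the fewest expected lottery draws. Then $\bar m\le mN/(A-1)$, while Lemma 7.1 gives $\bar m=\Omega(N^2S^2H^4/(\rho\varepsilon^2))$. ∎

In the second list, each reward concerns a single lottery. By trying all signs, some reward aligns with $M$ of its coordinates at once. This forces the estimator to resolve coordinates that are too small to matter individually.

**Proposition 7.3 (Many Rewards).** *Let $b,M$ satisfy (6). If $N\ge S^2AH\,2^M$, every $(N,\varepsilon,\rho)$-estimator has*
$$m=\Omega\big(S^2A^2H^4\,bM^2/(\rho^2\varepsilon^2)\big).$$

*Proof.* Use chosen entry. For each $x\in\mathcal Y$, $i\in[b]$ and $\sigma\in\{\pm1\}^M$, include the reward with the site and action of $x$, and with
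$$u=(\sigma_1\chi_i,\dots,\sigma_M\chi_i),\qquad\tau=\frac\alpha{8\sqrt b}.$$
There are $|\mathcal Y|\,b\,2^M\le N$ such rewards.

Put $\Gamma_{x,i}(\sigma)=\frac1M\sum_l\sigma_lg_{x,i,l}$, so that $\langle\theta_x,u\rangle/k=\Gamma_{x,i}(\sigma)/\sqrt b$. Let $y$ be the probability that the policy returned for this reward plays $x$. Call $\sigma$ *accepted* for $(x,i)$ if $y>1/2$. If the policy is $\varepsilon$-optimal, then (7) gives, with $\Gamma=\Gamma_{x,i}(\sigma)$,
$$(\Gamma-\alpha/8)_+-y\,(\Gamma-\alpha/8)\le\alpha/50.$$
It follows that every $\sigma$ with $\Gamma\ge\alpha/6$ is accepted, and that every accepted $\sigma$ has $\Gamma\ge\alpha/8-\alpha/25\ge\alpha/12$.

Let $\sigma^{x,i}$ be the lexicographically first accepted vector, or zero if there is none. Define $v_x$ blockwise by
$$v_x^{(l)}=\sum_i\sigma_l^{x,i}\chi_i/\sqrt b.$$
This is a function of the policies, and $\|v_x\|_2\le\sqrt k$. Put $\Gamma_{x,i}^*=\max_\sigma\Gamma_{x,i}(\sigma)=\frac1M\sum_l|g_{x,i,l}|$. Whenever the estimator succeeds,
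$$\langle v,\theta\rangle=M\sum_{x,i}\Gamma_{x,i}(\sigma^{x,i})\ge\frac{\alpha M}{12}\,\#\{(x,i):\Gamma_{x,i}^*\ge\alpha/6\}.\tag{11}$$

By (10), $\mathbb E\Gamma^*\ge\alpha/3$, and by Jensen's inequality $\mathbb E[(\Gamma^*)^2]\le\alpha^2/3$. The Paley–Zygmund inequality gives $\Pr[\Gamma^*\ge\alpha/6]\ge1/12$. When the estimator fails, (11) is violated by at most $\frac{13}{12}\alpha k|\mathcal Y|$. Hence
$$\mathbb E\langle v,\theta\rangle\ge\Big(\frac1{144}-\frac{13}{12000}\Big)\alpha k|\mathcal Y|\ge\frac{\alpha k|\mathcal Y|}{200}.$$
Apply Lemma 7.1 with $\mathcal Y_0=\mathcal Y$, and substitute $k=bM$ and $\alpha=100\varepsilon\sqrt b/T$. ∎

*Proof of Theorem 1.3.* The case $N<A$ is in Proposition 7.2.

Suppose $A\le N\le(S^2AH)^2$. Let $b$ be the largest power of two that is at most $\min\{N/(A-1),\,S/8,\,10^{-4}\varepsilon^{-2}\}$. Then $Ab=\Omega(\min\{N,SA,A/\varepsilon^2\})$. This is $\tilde\Omega(\Phi)$ because $L=O(\log SAH)$. Apply Proposition 7.2.

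Suppose $N>(S^2AH)^2$. Take $M=\min\{\lfloor S/8\rfloor,\lfloor\frac12\log_2N\rfloor\}=\Omega(L)$, and let $b$ be the largest power of two allowed by (6). Then $N\ge S^2AH\,2^M$ and $AbM^2=\Omega(\min\{SAL,AL^2/\varepsilon^2\})$. Apply Proposition 7.3.

In both cases with $N\ge A$, the list of rewards does not depend on the estimator and may be announced in advance. Lemma 7.1 also covers generative calls. ∎

*Proof of Corollary 1.4.* The upper bound is Proposition 3.1. A reward-free estimator is an $(N,\varepsilon,\rho)$-estimator for every $N$. The lower bound is therefore Proposition 7.3 with $b=1$ and $M=\lfloor S/8\rfloor$. ∎
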